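# Amended Common Grounds for Incoherent Horn Expressions: Counterexamples and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous system may receive incompatible rules from different stakeholders. Ozaki, Rehman, Turk and Slavkovik (2022) define a common ground for such rules by six postulates. Their main theorem says that their algorithm finds one in quartic time if the rules are acyclic, non-redundant and not in conflict. We show that this theorem is false as stated, and that a common ground need not exist under these hypotheses. We then give a short proof of a corrected theorem. It keeps the hypotheses and four postulates, adds one exception to each of the other two, and uses a different algorithm that runs in cubic time. We also recover all six original postulates on two subclasses, defined by restrictions on chaining and on rules whose antecedent excludes their consequent.

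## 1 Introduction

A machine that acts among people takes its rules from several parties, and those rules may prescribe incompatible actions. Ozaki et al. [2022], henceforth ORTS, propose to reconcile Horn rules by letting a specific rule carve an exception out of a general one.

**Example 1.** A courier company gives its robot the rules

$$\mathsf{parcel}\to\mathsf{ring},\qquad \mathsf{parcel}\wedge\mathsf{ring}\to\mathsf{wait}.$$

The residents add $\mathsf{parcel}\wedge\mathsf{night}\to\mathsf{quiet}$. The mutually exclusive pairs are ring/quiet, night/day, wait/leave and parcel/noParcel. The disagreement disappears if the first rule becomes $\mathsf{parcel}\wedge\mathsf{day}\to\mathsf{ring}$. ◁

ORTS call a reconciliation a *common ground* if it satisfies postulates (P1)–(P6). Their main result, Theorem 15, says that their algorithm computes one in time $O(N^4)$ for every acyclic, non-redundant input of size $N$ that is not in conflict. The proof follows the algorithm through its iterations, using a dependency graph, a notion of safe pair and five lemmas.

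That statement cannot be proved at full strength, because it is false. In Example 1 their algorithm makes the change just described, and the result violates (P6). Our contributions are:

- counterexamples to the theorem, including inputs that rule out every algorithm (Theorem 6);
- an $O(N^3)$ algorithm that, under the same three hypotheses, achieves (P1), (P2), (P4), (P5) and amended forms of (P3) and (P6), with a proof based on one lemma (Theorem 10); and
- all six original postulates in time $O(N^3)$, when no antecedent excludes its own consequent and chaining is restricted in one of two ways (Theorem 11).

The proof becomes short because every change is computed from the input alone. There are no intermediate expressions to analyse.

Section 2 gives the definitions and Section 3 the results. Section 4 covers earlier work and Section 5 what remains open. The proofs are in the Appendix, where Section A.2 contains the whole proof of the corrected theorem.

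## 2 Rules, Attacks, and Postulates

The framework is that of ORTS. We restate it in terms of closures.

### 2.1 Rules

A *rule* $\phi$ is a definite Horn clause, with a set of atoms $\mathrm{ant}(\phi)$ as antecedent and an atom $\mathrm{con}(\phi)$ as consequent. It is *trivial* if $\mathrm{con}(\phi)\in\mathrm{ant}(\phi)$. The rules $\phi^{+p}$, $\phi^{-p}$ and $\phi^{q\backslash p}$ arise by adding $p$ to the antecedent, deleting $p$ from it, and replacing $p$ by $q$ in it. A *weakening* of $\phi$ arises by adding zero or more atoms to the antecedent. The non-trivial clauses entailed by $\phi$ are exactly its non-trivial weakenings.

For a finite set of rules $F$, let $\mathrm{cl}_F(A)$ be the closure of the set of atoms $A$ under forward chaining. Then $F\models A\to p$ iff $p\in\mathrm{cl}_F(A)$, and closures can be computed in linear time [Dowling and Gallier, 1984]. If $F\models F'$, then $\mathrm{cl}_{F'}(A)\subseteq\mathrm{cl}_F(A)$. We write

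$$F[\psi]=\mathrm{cl}_F(\mathrm{ant}(\psi)\cup\{\mathrm{con}(\psi)\}).$$

The set $F$ is *non-redundant* if no member follows from the others. It is *acyclic* if the atoms can be ordered so that each consequent comes after all atoms of its antecedent.

An input consists of rule sets $F_1,\dots,F_n$, one per stakeholder, and background knowledge $B$. The latter is a set of constraints $p\wedge q\to\bot$ on distinct atoms. We write $\overline p$ for the set of atoms that $B$ declares incompatible with $p$, its *excludents*. Every atom in use has an excludent. Throughout, $U=\bigcup_iF_i$, and $N$ is the total size of $U$ and $B$.

### 2.2 Coherence and Repairs

Two rules *oppose* each other if their consequents are excludents of each other. We say that $\psi$ *attacks* $\phi$ in $F$ if they oppose each other and $\mathrm{ant}(\phi)\subseteq F[\psi]$. This inclusion is the relation $\psi\Rightarrow_F\phi$ of ORTS. For rules outside $F$, we read that relation as in the proof of their Proposition 4.

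**Definition 2 (Coherence).** A rule $\phi$ is *coherent with* $F$ if $F\setminus\{\phi\}\not\models\phi$ and, in $F$, it neither attacks nor is attacked by a member of $F$. The set $F$ is *coherent* if it is non-redundant and no member attacks another in $F$.

**Definition 3 (Repair).** Let $\psi,\phi\in U$, where $\psi$ attacks $\phi$ in $U$. A *repair of $\phi$ against $\psi$* is a rule $\phi^{+q}$ that is coherent with $U\setminus\{\phi\}$, where $q\in\overline r$ for some $r\in\mathrm{ant}(\psi)\setminus\mathrm{ant}(\phi)$. The set $U$ is *not in conflict* if every such attack has a repair.

We call the input *admissible* if $U$ is acyclic, non-redundant and not in conflict. These are exactly the hypotheses of ORTS.

### 2.3 Postulates

**Definition 4 (Common ground).** A set of rules $G$ is a *common ground* if:

- **(P1)** $G$ is coherent;
- **(P2)** $G\equiv U$ whenever $U$ is coherent;
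- **(P3)** $G\not\models\mathrm{ant}(\phi)\to p$ for all $\phi\in U$ and $p\in\overline{\mathrm{con}(\phi)}$;
- **(P4)** each member of $G$ is entailed by a single member of $U$;
- **(P5)** each member of $U$ entails a non-trivial member of $G$;
- **(P6)** whenever $\chi\in G$, $p\in\mathrm{ant}(\chi)$ and $F_i\models\chi^{-p}$ for some $i$, there is $q\in\overline p$ such that $G\cup\{\chi^{q\backslash p}\}$ is incoherent.

We have written (P6) in contrapositive form. ORTS also require $F_i\models\chi^{q\backslash p}$, which follows from $F_i\models\chi^{-p}$.

**Definition 5 (Amended common ground).** An *amended common ground* satisfies (P1), (P2), (P4), (P5) and:

- **(P3′)** the condition in (P3), for all $p\notin\mathrm{ant}(\phi)$;
- **(P6′)** the condition in (P6), for all $p\notin\mathrm{cl}_U(\mathrm{ant}(\chi)\setminus\{p\})$.

The first amendment only stops (P3) from forbidding a tautology. It matters only for *self-opposed* rules, whose antecedent contains an excludent of their consequent.

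The second amendment is a real weakening. The purpose of (P6) is to keep arbitrary conditions out of antecedents. (P6′) exempts a condition if the input rules derive it from the remaining conditions.

## 3 Computing Common Grounds

The ORTS algorithm repeats one step while its current set $F$, initially $U$, is incoherent. It chooses an attack of $\psi$ on $\phi$, subject to a safety condition that holds automatically when there is only one attack. It then replaces $\phi$ by all rules $\phi^{+q}$ that are coherent with $F\setminus\{\phi\}$, where $q\in\overline r$ and $r\in\mathrm{ant}(\psi)\setminus\mathrm{ant}(\phi)$.

We begin with what cannot be achieved.

**Theorem 6.**

(a) On one admissible input with three rules, the ORTS algorithm never reaches a coherent set. On another, its output violates (P6). Neither input has a self-opposed rule.

(b) For some admissible input, no set of rules satisfies (P3).

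(c) For some admissible input, no set of rules satisfies (P1), (P4), (P5) and (P6) together.

Parts (b) and (c) show that neither amendment can be omitted from a theorem covering all admissible inputs. Both use self-opposed rules.

We now turn to the construction. For $\psi\in U$, let $K(\psi)$ be the closure of $\mathrm{ant}(\psi)\cup\{\mathrm{con}(\psi)\}$ under the rules of $U$ that do not oppose $\psi$.

**Definition 7.** A *padding* of $\phi\in U$ arises by adding zero or more atoms of $K(\phi)\setminus\{\mathrm{con}(\phi)\}$ to its antecedent. A *selection* is a set $G=\{\phi^*:\phi\in U\}$ in which each $\phi^*$ is a repair or a padding of $\phi$.

The next lemma says that these choices can be made independently.

**Lemma 8.** Let the input be admissible and let $G$ be a selection.

(i) If $\phi'$ is a repair of $\phi$, then neither $\phi'$ nor $\phi$ attacks a member of $U$ in $U$.

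(ii) $U\setminus\{\phi\}\not\models\phi^*$ for all $\phi\in U$. Hence $G$ is non-redundant.

(iii) If some member of $G$ attacks another in $G$, then there is such an attack of $\psi^*$ on $\phi^*$ in which neither is a repair and $\mathrm{ant}(\phi)\subseteq K(\psi)$.

By (iii), it suffices to repair every rule whose antecedent lies in $K(\psi)$ for an opposing $\psi$. Padding the attacker then keeps the reason for the repair visible in the output.

> **Algorithm 1.** *Input:* admissible $F_1,\dots,F_n$ and $B$.
>
> 1. Set $\phi^*:=\phi$ for all $\phi\in U$.
> 2. For each $\phi\in U$ such that $\mathrm{ant}(\phi)\subseteq K(\psi)$ for some $\psi\in U$ opposing $\phi$, fix one such $\psi$ and:
>    - let $\phi^*$ be a repair of $\phi$ against $\psi$;
>    - add $\mathrm{ant}(\phi)\setminus\{\mathrm{con}(\psi)\}$ to the antecedent of $\psi^*$.
> 3. Return $G=\{\phi^*:\phi\in U\}$.

In the examples, each atom $a$ and its primed copy $a'$ exclude each other.

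**Example 9.** Up to renaming, Example 16 of ORTS has the rules

$$a\to b,\qquad a\wedge u\to b',\qquad b\to c,\qquad a\wedge v\to c'.$$

One possible output of Algorithm 1 is

$$a\wedge u'\to b,\qquad a\wedge u\to b',\qquad b\wedge v'\to c,\qquad a\wedge v\wedge b\to c'.$$

The atom $b$ no longer follows from $a$ and $v$. Because of the padding, the last rule would nevertheless attack $b\wedge v\to c$. This justifies the condition $v'$ in the third rule. ◁

**Theorem 10.** On every admissible input, Algorithm 1 returns an amended common ground in time $O(N^3)$. Admissibility can be tested within the same bound.

The amendments are unnecessary in two cases. The first includes the setting, highlighted by ORTS, in which actions never serve as preconditions. The second allows chains through contested atoms. Attacks below are attacks in $U$.

**Theorem 11.** Let the input be admissible and have no self-opposed rule. A common ground in the sense of Definition 4 can be computed in time $O(N^3)$ in each of these cases:

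(a) No rule involved in an attack has its consequent in an antecedent of $U$.

(b) A repair is given for each attack, and $U$ together with these repairs is acyclic. Moreover, no $F_i$ contains an attacked rule whose consequent occurs in an antecedent of $F_i$.

## 4 Related Work

The framework, the postulates and the weakenings that we call repairs are due to ORTS. So are the two ideas behind our treatment of (P3) and (P6). They derive (P3) from coherence and (P5), and they justify an added atom by swapping it for the attacker's atom. The order used for Theorem 11(b) is a concrete form of their safe-pair strategy.

Their proof has gaps in three places, apart from the tautological case of (P3). Rules inserted together are not tested for redundancy against each other. Non-redundancy is taken to exclude $F_i\models\phi^{-p}$ for an input rule $\phi$, which Example 1 contradicts. Finally, the existence of a safe pair is proved for acyclic sets but used after atoms have been added, and added atoms can create cycles.

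Ozaki et al. [2024] continue this work under the name *middle ground*. We have not been able to consult that article, and our counterexamples concern the September 2022 text. George and Ozaki [2025] define middle grounds for general logics, with no counterpart of (P6). We know of no earlier correction or shorter proof of the theorem.

Writing exceptions into rules is an older idea [Reiter and Criscuolo, 1981], and Delgrande and Schaub [1997] compile specificity into default theories. Thevapalan and Kern-Isberner [2022] extend the body of an answer set rule so as to remove all its conflicts at once. Their conflicts arise from jointly satisfiable bodies, whereas attacks here depend on derivability.

## 5 Discussion

Acyclicity, non-redundancy and absence of conflict suffice to reconcile Horn rules in cubic time, provided (P3) and (P6) are amended. Repairs that are valid for the input can be combined, so no ordering of the attacks is needed.

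The result falls short of the original claim in three ways. It concerns a different algorithm, that algorithm may also weaken the attacking rule, and two postulates have exceptions. Theorem 6 shows that the algorithm and both postulates had to change, but not that (P6′) is the mildest possible amendment. We leave open whether every admissible input without self-opposed rules has a common ground in the original sense.

## References

- J. P. Delgrande and T. Schaub. Compiling specificity into approaches to nonmonotonic reasoning. *Artificial Intelligence*, 90:301–348, 1997.
- W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1:267–284, 1984.
- A.-M. George and A. Ozaki. On middle grounds for preference statements. In *IJCAI*, pages 4518–4525, 2025.
- A. Ozaki, A. Rehman, P. Turk and M. Slavkovik. Finding common ground for incoherent Horn expressions. arXiv:2209.06455, 2022.
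- A. Ozaki, A. Rehman and M. Slavkovik. Finding middle grounds for incoherent Horn expressions: the moral machine case. *Autonomous Agents and Multi-Agent Systems*, 38, 2024.
- R. Reiter and G. Criscuolo. On interacting defaults. In *IJCAI*, pages 270–276, 1981.
- A. Thevapalan and G. Kern-Isberner. On establishing robust consistency in answer set programs. arXiv:2208.08157, 2022.

## Appendix A: Proofs for Section 3

### A.1 The counterexamples

Nothing in this subsection is used later.

**Proof of Theorem 6(a).** Let

$$U=\{a\to s,\quad a\wedge b\wedge c\to s',\quad b'\to c'\}.$$

The only attack is that of the second rule on the first. Both $a\wedge b'\to s$ and $a\wedge c'\to s$ are repairs, so the input is admissible and the ORTS algorithm inserts both. The first now follows from the second and $b'\to c'$. The set is therefore incoherent, but it has no attack for the algorithm to choose.

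Example 1 is also admissible and has one attack, with one repair. The output is

$$G=\{\mathsf{parcel}\wedge\mathsf{day}\to\mathsf{ring},\quad \mathsf{parcel}\wedge\mathsf{ring}\to\mathsf{wait},\quad \mathsf{parcel}\wedge\mathsf{night}\to\mathsf{quiet}\}.$$

The company's rules entail $\mathsf{parcel}\to\mathsf{wait}$. So (P6), applied to $\mathsf{ring}$ in the second rule, requires $G\cup\{\mathsf{parcel}\wedge\mathsf{quiet}\to\mathsf{wait}\}$ to be incoherent. This set is non-redundant. It also has no attack, since neither $\mathsf{day}$ nor $\mathsf{night}$ can be derived. Hence (P6) fails.

As in Example 2 of ORTS, $B$ here mentions atoms that occur in no rule. To avoid this, add $a'\to b'$ to the first input and $\mathsf{noParcel}\wedge\mathsf{leave}\to\mathsf{day}$ to the second. Both arguments are unaffected. ∎

**Proof of Theorem 6(b).** The input $U=\{c'\to c\}$ is admissible, and (P3) demands $G\not\models c'\to c'$. ∎

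**Proof of Theorem 6(c).** The atoms are

$$V=\{x,y,z,x',y',z',d,e,f,c',t,c\}.$$

The exclusive pairs are $x/x'$, $y/y'$, $z/z'$, $c/c'$, $d/x$, $e/t$ and $f/t$. Write $\langle S\rangle$ for $V\setminus(S\cup\{c\})$, and call $S$ the *gap* of the rule $\langle S\rangle\to c$. An *$h$-rule* is a rule with consequent $h$.

The set $U$ contains

$$x\wedge y\wedge z\to d,\qquad d\to e,\qquad x\wedge y\wedge e\to f,\qquad \langle z,t,c'\rangle\to c',$$

$$\psi_y=\langle y,t\rangle\to t,\qquad \psi_x=\langle x,d,t\rangle\to t,$$

and nine $c$-rules, with gaps

$$\{x,x'\},\ \{y,y'\},\ \{z,z'\},\quad \{x,c'\},\ \{y,f\},\ \{z,d\},\quad \{x,y,d\},\ \{x,t,f\},\ \{x,y,t\}.$$

We call the middle three $c$-rules *guards*. Put $F_2=\{\psi_y\}$ and $F_1=U\setminus F_2$.

*The input is admissible.* The listed order of $V$ shows acyclicity. For each gap $S$, the set $V\setminus S$ is closed under $U$, and no gap contains another. So no $c$-rule is redundant. Neither $t$-rule fires from the antecedent of the other, since $x$ and $y$ cannot be derived. Every other consequent has only one rule.

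The opposing consequents are $c/c'$, $e/t$ and $f/t$. The closures of the $e$-, $f$- and $c'$-rules contain neither $z$ nor $t$, while each $t$-rule and $c$-rule needs one of these atoms. Every gap meets the antecedent of the $c'$-rule. Finally, $U[\psi_x]$ omits $x$ and $d$, and $U[\psi_y]$ omits $y$. So the only attack is that of $\psi_y$ on $d\to e$. It has the repair $d\wedge y\to e$, with $r=y'$.

*No $G$ exists.* Suppose $G$ satisfies (P1), (P4), (P5) and (P6). Then $G$ consists of non-trivial weakenings of input rules, with at least one for each. From here on, $h$-rules are members of $G$.

A $G$-closed set cannot omit exactly one atom if that atom is a consequent. Also, no $c$-rule or $t$-rule has closure $V$, as it would attack an opponent. In particular:

**(A)** The gap of a $c$-rule is neither empty nor a single consequent.

We show that no $c$-rule $\alpha$ has a gap $S$ in the following table. Together with (A), this excludes every weakening of $\langle x,y,t\rangle\to c$, contradicting (P5).

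| Row | $S$ | $s$ | $m$ | $S'$ |
|---|---|---|---|---|
| 1 | $\{v\}$ with $v\in\{x,y,z\}$ | $v'$ | $v$ | $\{v'\}$ |
| 2 | $\{x,y\}$ | $d$ | $x$ | $\{y,d\}$ |
| 3 | $\{x,t\}$ | $f$ | $t$ | $\{x,f\}$ |
| 4 | $\{y,t\}$ or $\{x,y,t\}$ | $e$ | $t$ | $\{y,e\}$ or $\{x,y,e\}$ |

The argument below is applied to Row 1 first. Once that row is excluded, (A) shows that the guards themselves belong to $G$. The following facts are then available for Rows 2–4.

**(B)** For $v\in\{x,y,d,f\}$, some guard fires on $\langle v\rangle$.

**(C)** Every $e$-rule has $y$ in its antecedent. Indeed, by (B), the closure of a weakening of $\psi_y$ contains $V\setminus\{y\}$.

**(D)** Some $t$-rule does not have $x$ in its antecedent. Indeed, a weakening of $\psi_x$ containing $x$ would have closure $V$, by (B).

In each row, $\overline s=\{m\}$ and $F_1\models\alpha^{-s}$. In Row 4 this entailment uses $d\to e$. Let $\sigma=\alpha^{m\backslash s}$, which has gap $S'$, and let $G'=G\cup\{\sigma\}$. By (P6), $G'$ is incoherent, so $\sigma\notin G$. Three steps show that $G'$ is in fact coherent.

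We use that $V\setminus S'$ is closed under $G'$. This holds because only $s$ can be a consequent in $S'$, and every $s$-rule needs another atom of $S'$.

*Step 1: $G\not\models\sigma$.* Otherwise some $c$-rule has a gap containing $S'$. The only input gap that can contain $S'$ is $S\cup\{s\}$. So that rule is $\sigma$, which is not in $G$, or $\alpha^{-s}$, which would make $\alpha$ redundant.

*Step 2: no $\eta\in G$ is redundant in $G'$.* Otherwise $C=\mathrm{cl}_{G\setminus\{\eta\}}(\mathrm{ant}(\eta))$ contains $\mathrm{ant}(\sigma)$ but neither $c$ nor $\mathrm{con}(\eta)$. Hence $\mathrm{con}(\eta)\in\{s,c\}$.

- If $\mathrm{con}(\eta)$ is $d$ or $f$, then $x,y\in C$. So $C\supseteq\langle s\rangle$, and (B) gives $c\in C$.
- If $\mathrm{con}(\eta)=e$, then (C) and (B) give $G[\eta]\supseteq V\setminus\{x\}$. So $\eta$ attacks the rule in (D).
- If $\eta=\alpha$, then $m$ is derived from $\mathrm{ant}(\alpha)$, so $m=t$. For $S=\{x,y,t\}$ no $t$-rule can fire. For $S=\{x,t\}$ or $\{y,t\}$, (B) gives $c\in C$.
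- If $\eta$ is another $c$-rule, then $s\notin C$, since otherwise $\alpha$ fires. So the gap of $\eta$ contains $s$. Any atom of this gap outside $S'$ lies in $C$ and must have been derived. By the list of input gaps, such an atom is $x$, $y$ or $z$, or it is $t$ with $s=f$. None of these can be derived, since $t$-rules need $f$. So the gap lies within $S'$. As $\eta\neq\sigma$, the gap is $\{d\}$ or $\{f\}$, contrary to (A).

*Step 3: $G'$ has no attack.* Every attack involves a $t$-rule or a $c'$-rule. All such rules have $s$ in their antecedent, except possibly weakenings of $\psi_x$ in Row 2, which have $y$. Their antecedents thus all meet $S'$. Therefore an attacker $\eta$ satisfies $G'[\eta]\not\subseteq V\setminus S'$. In particular, $\eta\ne\sigma$.

Put $D=G[\eta]$. The target is not $\sigma$: otherwise $\eta$ is a $c'$-rule with $D\supseteq\mathrm{ant}(\sigma)\cup\{s\}$, and it attacks $\alpha$ in $G$. Since $G$ has no attack, $D$ is not closed under $\sigma$. Thus $\mathrm{ant}(\sigma)\subseteq D$ and $c\notin D$. Then $s\notin D$, since otherwise $\alpha$ fires.

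In Row 4 this is impossible, because every $e$-, $f$-, $t$- and $c'$-rule mentions $e$. In Rows 1–3 it gives $D=\mathrm{ant}(\sigma)$, using (B) in Rows 2 and 3. Hence $G'[\eta]=V\setminus S'$, a contradiction. ∎

### A.2 The corrected theorem

**Proof of Lemma 8.**

(i) The closure $U[\phi']$ contains $\mathrm{con}(\phi)$ from the start, so it equals $(U\setminus\{\phi\})[\phi']$. By the coherence of the repair, it contains the antecedent of no opposing rule. The same holds for its subset $U[\phi]$.

(ii) Let $\phi^*$ be a repair. It is not in $U\setminus\{\phi\}$, since $U$ is non-redundant, so the claim is part of Definition 3.

Now let $\phi^*$ be a padding, and put $c=\mathrm{con}(\phi)$. The set $U[\phi]\setminus\{c\}$ contains $\mathrm{ant}(\phi^*)$, so it suffices to show that it is closed under $U\setminus\{\phi\}$. If it is not, it contains the antecedent of a rule $\chi\neq\phi$ with consequent $c$. By acyclicity, $\mathrm{ant}(\chi)$ is derived from $\mathrm{ant}(\phi)$ without any rule with consequent $c$. Then $U\setminus\{\phi\}\models\phi$, a contradiction.

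Since $U\setminus\{\phi\}$ entails $G\setminus\{\phi^*\}$, it follows that $G$ is non-redundant.

(iii) Let $\psi^*$ attack a member of $G$. By (i) and $U\models G$, it is not a repair. So it is a padding, and $\mathrm{ant}(\psi^*)\cup\{\mathrm{con}(\psi)\}\subseteq K(\psi)$.

Chain forward from this set in $G$, and stop as soon as the antecedent of an opposing rule $\phi^*$ is reached. Only weakenings of rules that do not oppose $\psi$ have fired, so

$$\mathrm{ant}(\phi)\subseteq\mathrm{ant}(\phi^*)\subseteq K(\psi)\subseteq(U\setminus\{\phi\})[\psi].$$

Thus $\psi$ attacks $\phi^*$ in $U\setminus\{\phi\}$, and $\phi^*$ is not a repair. ∎

**Proof of Theorem 10.** In Step 2, $\psi$ attacks $\phi$ in $U$, so a repair exists. By Lemma 8(i), the attacker $\psi$ is never repaired itself. Hence $G$ is a selection.

**(P1)** By Lemma 8(ii), $G$ is non-redundant. By Lemma 8(iii), an attack would leave unrepaired a rule that Step 2 repairs.

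**(P2)** If $U$ is coherent, Step 2 does nothing.

**(P4), (P5)** Each $\phi^*$ is a weakening of $\phi$, and it is non-trivial by Lemma 8(ii).

**(P3′)** Suppose $G$ derives some $p\in\overline{\mathrm{con}(\phi)}\setminus\mathrm{ant}(\phi)$ from $\mathrm{ant}(\phi)$. Then $\phi^*$ attacks the rule that yields $p$, contrary to (P1).

**(P6′)** Let $p\in\mathrm{ant}(\phi^*)$ and $A=\mathrm{ant}(\phi^*)\setminus\{p\}$, and suppose $F_i\models A\to\mathrm{con}(\phi)$. There are three cases.

- The atom $p$ was added by a repair against $\psi$. Take $r\in\mathrm{ant}(\psi)\cap\overline p$. Then $(\phi^*)^{r\backslash p}=\phi^{+r}$. By the padding in Step 2, its antecedent lies in $\mathrm{ant}(\psi^*)\cup\{\mathrm{con}(\psi)\}$. So $\psi^*$ attacks it, and $G\cup\{\phi^{+r}\}$ is incoherent.
- The atom $p$ was added by padding. Then $p\in K(\phi)\subseteq\mathrm{cl}_U(A)$, so $p$ is exempt.
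- The atom $p$ lies in $\mathrm{ant}(\phi)$. By Lemma 8(ii), every derivation of $\mathrm{con}(\phi)$ from $A$ in $U$ fires $\phi$. So $p\in\mathrm{cl}_U(A)$, and $p$ is exempt.

**Time.** There are $O(N)$ rules and atoms, and each closure costs $O(N)$. All sets $K(\psi)$ thus cost $O(N^2)$. For a fixed $\phi$, compute $(U\setminus\{\phi\})[\psi]$ for every opposing $\psi$, and mark those that contain $\mathrm{ant}(\phi)$. This costs $O(N^2)$.

The coherence of a candidate $\phi^{+q}$ with $U\setminus\{\phi\}$ can now be tested in time $O(N)$. The test needs two closures, a scan of $U$, and a lookup of $q$ in each marked set. So all coherent candidates for all $\phi$ are found in time $O(N^3)$. For each attack, one scan of $B$ then finds a repair or shows that there is none. Acyclicity and non-redundancy can be tested in time $O(N^2)$. ∎

### A.3 The original postulates

**Lemma 12.** If $\chi\in G$, $p\in\mathrm{ant}(\chi)$ and $G\models\chi^{-p}$, then $G\cup\{\chi^{q\backslash p}\}$ is redundant for every $q\in\overline p$.

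*Proof.* The rules $\chi$ and $\chi^{q\backslash p}$ are distinct weakenings of $\chi^{-p}$. A shortest derivation of $\chi^{-p}$ fires at most one rule with consequent $\mathrm{con}(\chi)$. It therefore avoids one of the two, and that one is redundant. ∎

**Proof of Theorem 11.** Without self-opposed rules, (P3′) is the same as (P3).

(a) Run Algorithm 1. It remains to check (P6) in the two exempt cases above. In both, $p$ occurs in an antecedent of $U$ and $p\in\mathrm{cl}_U(A)$. Deriving $p$ requires only rules whose consequents occur in antecedents of $U$. These rules take part in no attack, so they belong to $G$. Hence $G\models(\phi^*)^{-p}$, and Lemma 12 applies.

(b) Order the atoms so as to witness the acyclicity of $U$ together with the given repairs. Start with $G=U$, and visit each $\phi\in U$ once, in the order of consequents. If some $\psi\in U$ attacks $\phi$ in the current $G$, replace $\phi$ by its given repair against $\psi$. That repair exists because $U\models G$. The procedure takes time $O(N^3)$ and produces a selection in which every rule is repaired or unchanged.

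If an attack remained, Lemma 8(iii) would give one between two unchanged rules. Since $G$ only becomes weaker, this attack would have been present when its target was visited, and the target would have been repaired. With Lemma 8(ii), this proves (P1). Postulates (P2)–(P5) follow as in Theorem 10.

For (P6), first let $p$ be the atom added to $\phi$ by a repair against $\psi$, and take $r\in\mathrm{ant}(\psi)\cap\overline p$. When $\phi$ was visited, the derivation of $\mathrm{ant}(\phi)$ needed only rules whose consequents precede $\mathrm{con}(\phi)$. Those rules were already final. So $\psi^*$ attacks $\phi^{+r}$ in the output.

Now let $p\in\mathrm{ant}(\phi)$ and $F_i\models(\phi^*)^{-p}$. By Lemma 8(ii), the derivation fires $\phi$. Thus $\phi\in F_i$, and $F_i$ derives $p$ from $\mathrm{ant}(\phi^*)\setminus\{p\}$. This requires only rules of $F_i$ whose consequents occur in antecedents of $F_i$. These are unattacked, so they belong to $G$. Hence $G\models(\phi^*)^{-p}$, and Lemma 12 applies. ∎
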